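\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{prop}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\MT}{\tilde{\mathcal{M}}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Manifold Approximation by Local Projection:\\ the Best Constant and Exponential Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High dimensional data are often modeled as samples of a closed $d$-dimensional submanifold $\MM$ of $\RR^n$. For $\MM\in C^{m+1}$, the Manifold Moving Least-Squares projection of Sober and Levin approximates $\MM$ with Hausdorff error $\OO(h^{m+1})$, where $h$ is the fill distance. In this work we modify that procedure and find the exact size of the smallest attainable error. For clean samples it is $(1+o(1))\gamma_{m+1}Lh^{m+1}$, where $L$ bounds the derivatives of order $m+1$ of $\MM$ and $\gamma_k$ is the $k$-th Taylor coefficient of $\sec t+\tan t$, whatever $d$ and $n$ are. We also find the exact asymptotic error under bounded noise, for every ratio between the noise level and $h$. The approximant is a $C^\infty$ submanifold at all of its points, is isotopic to $\MM$, and has reach bounded from below. No uniqueness, nondegeneracy or separation hypothesis is needed, and the cost stays linear in $n$. Finally, for analytic $\MM$ we let the degree grow and obtain the error $e^{-c/h}$, with noise amplified by an absolute constant. This rate is optimal up to the value of $c$.
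\end{abstract}

\noindent\textbf{keywords:} Manifold approximation, Moving Least-Squares, Optimal recovery, Euler splines, Spectral accuracy

\section{Introduction}

A cloud of points in a high dimensional space can be analyzed efficiently if it lies near a manifold of low dimension. One way to use this structure is to reconstruct the manifold in the ambient space, and then to project, denoise and measure on the reconstruction. Since samples are usually the scarce resource, it matters how much accuracy a given sampling density can buy.

Several reconstruction methods come with guarantees. Tangential Delaunay complexes give a triangulation with the correct topology \cite{BG}. Cheng and Chiu \cite{CC} describe a homeomorphic copy of the manifold as a zero set, with Hausdorff error $\OO(d^{5/2}h^2)$. Fefferman and his coauthors construct smooth manifolds of controlled reach \cite{FMN,FIKLN,FILN}. Higher orders require local polynomials. Building on Levin's work on functions and surfaces \cite{L98,L04}, Sober and Levin \cite{SL} introduced the Manifold Moving Least-Squares (MMLS) projection and obtained the order $\OO(h^{m+1})$. They assume that a nonlinear minimization has a unique and nondegenerate solution, and conclude that the approximant is a smooth manifold almost everywhere. Its first derivatives were studied in \cite{SRD}. For random samples, Aamari and Levrard \cite{AL} attain the corresponding rate with a union of polynomial patches, and show that it is minimax up to logarithms. Moving least-squares for functions at random sites is treated in \cite{TAS}. Random noise, which can be averaged out, is the subject of \cite{AS,FILN}; our noise is arbitrary and bounded, as in \cite{SL}.

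These results settle the exponent of $h$ for fixed $m$. They leave the constant in front of $h^{m+1}$ unspecified, and allow it to depend on $d$ and $m$. Thus they do not tell us whether accuracy deteriorates with the dimension, or what can be gained by raising the degree as the sample becomes denser.

In this work we answer both questions. Let $L$ bound the derivatives of order $m+1$ of $\MM$, written as a graph over its tangent spaces. For every $\eps>0$ we construct from clean samples a $C^\infty$ manifold $\MT$ such that, for small $h$,
\[
d_H(\MT,\MM)\le(1+\eps)\,\gamma_{m+1}Lh^{m+1},\qquad
\gamma_2,\gamma_3,\gamma_4,\gamma_5,\ldots=\tfrac12,\tfrac13,\tfrac5{24},\tfrac2{15},\ldots
\]
With noise of size $\sigma$, the product $\gamma_{m+1}Lh^{m+1}$ is replaced by an explicit function $E(h,\sigma,L)$ (Theorem \ref{thm:main}). No method can guarantee $(1-\eps)E$ (Theorem \ref{thm:lower}). If $\MM$ is analytic with radius $\rho$, then
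\[
d_H(\MT,\MM)\le 14\sigma+\rho e^{-c\rho/h}
\]
with an absolute constant $c$, and this rate is optimal as well (Theorems \ref{thm:analytic} and \ref{thm:loweranalytic}). To our knowledge, neither the exact constant nor the exponential rate was known for manifolds. We retain the plan of the MMLS, local coordinates followed by a local approximation, but we change the operator. We do not claim these bounds for the MMLS itself.

Our tools have classical origins. In one variable, the extremal role of Euler splines and other perfect splines is due to Kolmogorov \cite{K}, Tikhomirov \cite{T} and Micchelli, Rivlin and Winograd \cite{MRW}. The existence of optimal linear formulas is Smolyak's lemma (see \cite{MR}). Restricting a function to the line through a near-maximum and a nearby sample is the idea behind Beurling's sampling theorem for band-limited functions (see \cite{OU}). Exponential rates for functions on a known domain appear in \cite{MN,RZ}. We join the local pieces by the zero-set device of \cite{CC,FMN}, applied to curved pieces.

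Section \ref{sec:pre} collects the background. Section \ref{sec:proj} describes the procedure, and Section \ref{sec:theory} analyzes its smoothness and accuracy. Section \ref{sec:ex} gives the examples which show that the bounds are optimal.

\section{Preliminaries}\label{sec:pre}

Throughout, $m\ge1$ and $k=m+1$. Vectors carry the Euclidean norm $|\cdot|$, and linear and multilinear maps carry the operator norm $\norm{\cdot}$. We write $B_s$ for the closed ball of radius $s$ about the origin, $B(x,s)$ for the open ball about $x$, and $P_H$ for the orthogonal projection onto a subspace $H$. The Hausdorff distance is $d_H$, and $\Pi_m$ denotes the polynomials of degree at most $m$, possibly vector valued.

\subsection{Moving least-squares}

Given values $z_i$ at sites $y_i\in\RR^d$, the moving least-squares value at $\xi$ is $\sum a_iz_i$, where the coefficients minimize a weighted sum of squares among all formulas that are exact on $\Pi_m$ \cite{L98}. The MMLS applies this over a plane found by nonlinear minimization. We summarize the result we wish to improve; it is not used in our proofs.

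\begin{Theorem}[Sober and Levin \cite{SL}]
Let a closed submanifold $\MM$ be sampled with small fill distance $h$, with bounded density and with separation proportional to $h$. Assume that the minimization defining the local plane has a unique solution near $\MM$, with invertible Hessian, and that the least-squares problems are well posed. Then, for a suitable weight function, the MMLS projects onto a set $\MT$ which is almost everywhere a $C^\infty$ manifold of dimension $d$. If $\MM\in C^{m+1}$ and the samples are clean, then $d_H(\MT,\MM)=\OO(h^{m+1})$.
\end{Theorem}

For sites in a ball we use the following notion, which involves no separation.

\begin{definition}
A finite set $Y\subset B_s$ is \emph{$h$-dense in $B_s$} if every point of $B_{s-h}$ is within distance $h$ of $Y$. The same term is used for translated balls.
\end{definition}

\subsection{Euler splines and the error function}

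Let $e_0=1$ on $(-1,1)$, extended by $e_0(t+2)=-e_0(t)$, and put
\begin{equation}\label{eq:euler}
e_{j+1}(t)=\int_t^1e_j(1-x)\,dx .
\end{equation}
By induction, $e_k$ is even, satisfies $e_k(t+2)=-e_k(t)$, vanishes at $1$ and decreases strictly on $[0,2]$. Also $|e_k^{(k)}|=1$ almost everywhere. We set $\gamma_k=e_k(0)$. It is classical \cite{El,Ko} that
\[
\sum_{k\ge0}\gamma_kt^k=\sec t+\tan t,\qquad \gamma_k=K_k(2/\pi)^k,
\]
where $K_k\in[1,\pi/2]$ are the Favard constants. Let $\EE=e_k/\gamma_k$, and let $\Theta:[-1,1]\to[0,2]$ be the decreasing inverse of $\EE|_{[0,2]}$.

\begin{Theorem}[Kolmogorov's comparison theorem \cite{K,Ko}]\label{thm:kolm}
Let $G\in C^k(\RR)$ satisfy $|G|\le1$ and $|G^{(k)}|\le\lambda^k/\gamma_k$, where $\lambda>0$. Then $G(t)=\EE(x)$ implies $|G'(t)|\le\lambda|\EE'(x)|$. Consequently $\Theta\circ G$ is $\lambda$-Lipschitz.
\end{Theorem}

\begin{definition}\label{def:E}
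For $h,L>0$ and $\sigma\ge0$ put $b=\gamma_kLh^k$. We define $E=E(h,\sigma,L)$ as the unique positive number such that
\[
\sigma=E\,\EE(\lambda),\qquad b=E\lambda^k\qquad\text{for some }\lambda\in[0,1].
\]
\end{definition}

The curve $(\EE(\lambda),\lambda^k)$ runs monotonically from $(1,0)$ to $(0,1)$. Hence $E$, as a function of $(\sigma,b)$ on the closed quadrant, is continuous, homogeneous of degree one and nondecreasing in both variables. It is at least $\max(\sigma,b)$, with equality on the axes. In particular $E(h,0,L)=\gamma_kLh^k$. For $m=1$ we have $\EE(\lambda)=1-\lambda^2$, so that $E=\sigma+Lh^2/2$.

\subsection{Reach and smoothness of a manifold}

Let $\MM$ be a closed (compact, without boundary) $C^2$ submanifold, with tangent spaces $T_p$. Its reach $\rch(\MM)$ is the largest $\tau$ such that every $x$ with $\dist(x,\MM)<\tau$ has a unique nearest point $\pi(x)\in\MM$. We use three known facts.
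\begin{enumerate}
\item[(R1)] $\rch(\MM)\ge\tau$ if and only if $\dist(p'-p,T_p)\le|p'-p|^2/(2\tau)$ for all $p,p'\in\MM$ \cite{F}.
\item[(R2)] $\norm{P_{T_p}-P_{T_{p'}}}\le|p-p'|/\rch(\MM)$ \cite{BLW}.
\item[(R3)] If $\MM\in C^l$ with $2\le l\le\infty$, then on $\{\dist(\cdot,\MM)<\rch(\MM)\}$ the map $\pi$ is a $C^{l-1}$ submersion onto $\MM$, and its fibers are the normal discs \cite{F,LS}.
\end{enumerate}
Near $p$ the manifold is parametrized by $y\mapsto p+y+\varphi_p(y)$, with $y\in T_p$ and $\varphi_p(y)\in T_p^\perp$. We measure its smoothness by
\[
L_i(\MM)=\max_{p\in\MM}\norm{D^i\varphi_p(0)} .
\]
By (R1), $L_2(\MM)\le1/\rch(\MM)$.

\begin{definition}
For $\tau,A,L>0$, the class $\CC^k(\tau,A,L)$ consists of the closed $d$-dimensional $C^k$ submanifolds with $\rch(\MM)\ge\tau$, $L_k(\MM)\le L$ and $L_i(\MM)\le A$ for $2\le i<k$.

A closed real analytic submanifold is \emph{$\rho$-analytic} if $\rch(\MM)\ge\rho$ and each germ $\varphi_p$ extends holomorphically to the open ball of radius $\rho$ in $T_p\otimes\mathbb C$, with $|\varphi_p|\le\rho$ there.
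\end{definition}

By compactness, every closed $C^k$ submanifold belongs to some $\CC^k(\tau,A,L)$, and every closed analytic submanifold is $\rho$-analytic for some $\rho$.

\section{A projection with optimal coefficients}\label{sec:proj}

\subsection{The procedure}

\subsubsection*{Sampling Assumptions}
\begin{enumerate}
\item $\MM$ is a closed $d$-dimensional submanifold of $\RR^n$, with $1\le d<n$.
\item Every point of $\MM$ is within distance $h$ of a finite set $\{\tilde r_i\}\subset\MM$.
\item We observe $R=\{r_i\}$, where $|r_i-\tilde r_i|\le\sigma$.
\end{enumerate}

The procedure has two versions. Both start by increasing $h$ or $\sigma$ if necessary, which keeps the Sampling Assumptions valid.

\emph{Fixed degree.} We are given $m$, $L$ and a tolerance $\eps\in(0,1)$. By continuity and homogeneity there is $\kappa=\kappa(m,\eps)\ge1$ such that replacing $(\sigma,b)$ by $(\max(\sigma,b/\kappa),\max(b,\sigma/\kappa))$ increases $E$ by a factor of at most $1+\eps$. We increase $\sigma$ or $h$ accordingly, and so arrange that
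\begin{equation}\label{eq:balance}
\kappa^{-1}\gamma_kLh^k\le\sigma\le\kappa\gamma_kLh^k .
\end{equation}
We put $s=(2s_0+11)h$, where $s_0=s_0(m,\eps)\ge50m$ is given by Lemma \ref{lem:sharp}.

\emph{Growing degree.} We are given $\rho$. We replace $h$ by $\max(h,\sqrt{\rho\sigma})$, and then put $m=\lfloor\rho/(20000h)\rfloor$ and $s=100mh$.

\medskip\noindent\textbf{Step 1 - The local coordinates.}
Choose a maximal $h$-separated subset $\{q_j\}$ of $R$, whose points we call centers. Let $H_j$ be a $d$-dimensional linear subspace minimizing
\[
\sum_{i:\,|q_i-q_j|\le10h}\dist(q_i-q_j,H)^2 .
\]
Write $r_i=q_j+y_i+z_i$ with $y_i\in H_j$ and $z_i\in H_j^\perp$. The \emph{local data} at $q_j$ are the pairs $(y_i,z_i)$ with $|y_i|\le s$ and $|z_i|\le s$.

\medskip\noindent\textbf{Step 2 - The local approximation.}
Let $u_j:H_j\to H_j^\perp$ minimize
\[
\max_{|y_i|\le100mh}|u(y_i)-z_i|,\qquad u\in\Pi_m .
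\]
In the growing degree version we set $g_j=u_j$.

In the fixed degree version we correct $u_j$. Let $\delta=\delta(m,\eps)\le1$ be small, as specified in the proof of Theorem \ref{thm:main}. Take the cubic lattice of spacing $\delta h/\sqrt d$ in $H_j$. Let $\phi_\xi\ge0$ be the $C^\infty$ partition of unity formed by scaled lattice translates of a fixed bump, with $\phi_\xi=0$ outside $\xi+B_{\delta h}$. For each lattice point $\xi\in B_{11h}$, use the sites in $\xi+B_{2s_0h}$ and choose real coefficients $a=(a_i)$ minimizing
\begin{equation}\label{eq:opt}
\sigma\sum_i|a_i|+L\,\Delta(a),\qquad
\Delta(a)=\sup_{\norm{D^kf}\le1}\Big|f(\xi)-\sum_ia_if(y_i)\Big| .
\end{equation}
The supremum is over real $C^k$ functions on that ball. Then set
\[
v_\xi=\sum_ia_iz_i,\qquad g_j(y)=u_j(y)+\sum_{\xi\in B_{11h}}\phi_\xi(y)\big(v_\xi-u_j(\xi)\big).
\]

\begin{remark}
The quantity $\Delta(a)$ is finite exactly when the formula is exact on $\Pi_m$. Thus \eqref{eq:opt} has the constraints of moving least-squares, with the worst-case error in place of the quadratic penalty. It is lower semicontinuous and coercive, so the minimum is attained.
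\end{remark}

\noindent\textbf{Step 3 - Blending and projection.}
Fix a $C^\infty$ function $\theta\ge0$ with $\theta=1$ on $[0,9]$ and $\theta=0$ on $[16,\infty)$. On $U=\bigcup_jB(q_j,3h)$ define
\[
\psi_j(x)=\frac{\theta(|x-q_j|^2/h^2)}{\sum_i\theta(|x-q_i|^2/h^2)},\qquad
w_j(x)=P_{H_j^\perp}(x-q_j)-g_j\big(P_{H_j}(x-q_j)\big).
\]
Let $Q(x)$ be the spectral projection of $\sum_j\psi_j(x)P_{H_j}$ for the eigenvalues below $1/2$. The approximant is
\[
\MT=\{x\in U: F(x)=0\},\qquad F(x)=Q(x)\sum_j\psi_j(x)w_j(x).
\]
The projection $P(r)$ is the point of $\MT$ nearest to $r$. We prove below that it is well defined and smooth on a neighborhood of $\MM$ whose width does not shrink with $h$.

\subsection{Implementation}

Consider the fixed degree version. We may first thin $R$ to a maximal $\eps h$-separated subset, which increases $h$ by a factor $1+\OO(\eps)$. As in Lemma \ref{lem:coord}, the number of local data is then bounded in terms of $d,m,\eps$.

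Problem \eqref{eq:opt} is posed in $\RR^d$, and can be replaced by a finite linear program. Indeed, the functions with $\norm{D^kf}\le1$ and zero Taylor polynomial of degree $m$ at $\xi$ form a precompact set in the uniform norm. For formulas exact on $\Pi_m$ we have $\sum|a_i|\ge1$. Hence taking the supremum over a finite $\eps\sigma$-net of this set changes \eqref{eq:opt} by a factor $1+\OO(\eps)$.

The remaining work takes place in a space of bounded dimension. We may take $u_j$, and hence $g_j$, with values in the span of the $z_i$. Then $F$ preserves the component of $x$ orthogonal to the affine span of the nearby samples, so $\MT$ lies locally in that span. Moreover, if $\dist(r,\MT)$ is at most half the lower bound on $\rch(\MT)$ proved below, then (R1) places $P(r)$ within $\OO(h)$ of the center nearest to $r$. After the neighbor search, computing $P(r)$ therefore takes $\OO(n)$ operations to form an orthonormal basis, followed by a problem that does not involve $n$. We have not optimized the cost of the latter, which is at least exponential in $d$.

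\section{Theoretical analysis of the approximation}\label{sec:theory}

Our goals are Theorems \ref{thm:main} and \ref{thm:analytic}. We first prove two inequalities for functions, with constants free of the dimension. We then show that Steps 1 and 3 transfer such bounds to the manifold at the price of a factor $1+\OO(h)$.

\subsection{Two sampling inequalities}

The usual norming argument, based on Markov's inequality, needs a ball of radius proportional to $m^2h$ \cite{W}. For the exponential rate we need $mh$. We get it from a weight that keeps the maximum away from the boundary, as in Lorentz's theory of incomplete polynomials \cite{Lo}.

\begin{Lemma}[Polynomials]\label{lem:poly}
Let $u\in\Pi_m$ and $\omega(y)=1-|y|^2/s^2$.
\begin{enumerate}
\item If $Y$ is $h$-dense in $B_s$ and $s\ge50mh$, then $\max_{B_s}\omega^m|u|\le2\max_Y|u|$.
\item If $Y$ is $2h$-dense in $B_s$ and $s=100mh$, then $\norm{D^iu}\le C_ih^{-i}\max_Y|u|$ on $B_{11h}$. Here $C_0=3$, and $C_i$ depends only on $i$.
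\end{enumerate}
\end{Lemma}

\begin{proof}
By pairing with unit vectors we may take $u$ real valued. The distances from $y$ to the two ends of a chord of $B_s$ have product $s^2-|y|^2$. So Bernstein's inequality on chords gives, for $V\in\Pi_{3m}$,
\begin{equation}\label{eq:bern}
|\nabla V(y)|\le3m\,(s^2-|y|^2)^{-1/2}\max_{B_s}|V| .
\end{equation}
For the first claim scale to $s=1$. Let $V=\omega^mu$, and let $|V|$ attain its maximum $N>0$ at $y^*$. On $B_{1/2}$ we have $|u|\le(4/3)^mN$. Chebyshev's growth inequality on the diameter through $y^*$ gives $|u(y^*)|\le4^m(4/3)^mN$. Hence $\omega(y^*)\ge3/16$, so $|y^*|<0.91$. There is a site $y_i$ within $h\le1/50$ of $y^*$. On the segment joining them $\omega\ge1/9$, and so $|\nabla V|\le9mN$. Therefore
\[
N\le|u(y_i)|+9mhN\le|u(y_i)|+N/2 .
\]

For the second claim, apply \eqref{eq:bern} $i$ times, on balls shrinking from $B_s$ to $B_{s/2}$. This gives $\norm{D^iV}\le C_ih^{-i}N$ on $B_{s/2}$. The function $(1-y\cdot y/s^2)^{-m}$ is holomorphic and bounded by $4/3$ on the complex ball of radius $50h$. Cauchy's estimates and Leibniz's rule, applied to $u=\omega^{-m}V$, finish the proof.
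\end{proof}

The next lemma is the source of the exact constant.

\begin{Lemma}[Sharp local inequality]\label{lem:sharp}
For $m\ge1$ and $\eps>0$ there is $s_0=s_0(m,\eps)\ge50m$ with the following property in every dimension. Let $Y$ be $h$-dense in $B_s$, where $s\ge s_0h$. If a real function $f\in C^k(B_s)$ satisfies $|f|\le\sigma$ on $Y$ and $\norm{D^kf}\le L$ on $B_s$, then
\[
|f(0)|\le(1+\eps)E(h,\sigma,L).
\]
\end{Lemma}

\begin{proof}
Scale the variable and the function so that $h=1$ and $E=1$. Then $\sigma=\EE(\lambda)$ and $L=\lambda^k/\gamma_k$ for some $\lambda\in[0,1]$. Suppose that $|f(0)|>1+\eps$. In this proof $C$ depends only on $k$.

We first find a point at which $|f|$ is almost maximal over a large ball. The Taylor polynomial of degree $m$ at $0$ differs from $f$ by at most $Cs^k$ on $B_s$. Applying Lemma \ref{lem:poly} to it, we get $|f|\le Cs^k$ on $B_{s/2}$. Put
\[
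N(r)=\max_{B_r}|f|,\qquad T=\sqrt s,\qquad 1+\beta=(Cs^k)^{1/\lfloor T/2\rfloor},
\]
so that $\beta\to0$ as $s\to\infty$. Since $N(0)>1$, one of the radii $r=0,T,\ldots,(\lfloor T/2\rfloor-1)T$ satisfies $N(r+T)\le(1+\beta)N(r)$. Changing the sign of $f$ if necessary, choose $y^*\in B_r$ with $f(y^*)=N(r)>1+\eps$.

There is a site $y^*+t_0v$ with $|v|=1$ and $0\le t_0\le1$. On $[-T,T]$ the function
\[
g(t)=\frac{f(y^*+tv)}{(1+\beta)N(r)}
\]
satisfies $|g|\le1$ and $|g^{(k)}|\le L/(1+\eps)$. Its intermediate derivatives are therefore bounded by $C$, by the interpolation inequality on unit intervals. Let $G(t)=\chi(t/T)g(t)$, where $0\le\chi\le1$ is a fixed smooth function supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Then
\[
|G|\le1,\qquad |G^{(k)}|\le\frac{\lambda^k}{(1+\eps)\gamma_k}+\frac CT,\qquad
G(0)=\frac1{1+\beta},\qquad G(t_0)\le\frac{\EE(\lambda)}{1+\eps}.
\]
Theorem \ref{thm:kolm} now gives
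\[
\Theta\Big(\frac{\EE(\lambda)}{1+\eps}\Big)-\frac{\lambda}{(1+\eps)^{1/k}}
\le\Theta\Big(\frac1{1+\beta}\Big)+\Big(\frac CT\Big)^{1/k}.
\]
The first term on the left exceeds $\lambda$ when $\lambda<1$, and equals $1$ when $\lambda=1$. Thus the left side is a positive continuous function of $\lambda\in[0,1]$, and its minimum depends only on $k$ and $\eps$. The right side tends to $0$ as $s\to\infty$. This is a contradiction for $s\ge s_0(m,\eps)$.
\end{proof}

\begin{corollary}\label{cor:dual}
For $Y$ as in Lemma \ref{lem:sharp}, $\xi=0$ and $\sigma,L>0$, the minimum of \eqref{eq:opt} is at most $(1+\eps)E(h,\sigma,L)$.
\end{corollary}

\begin{proof}
Map $f\in C^k(B_s)$ to the pair $(f|_Y/\sigma,\,D^kf/L)$, normed by the larger of the two uniform norms. By the lemma and homogeneity, $f(0)$ is a well defined linear functional of this pair, of norm at most $(1+\eps)E$. The Hahn--Banach theorem gives coefficients $a_i$ and a functional $\mu$ with
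\[
f(0)=\sum a_if(y_i)+\mu(D^kf),\qquad\sigma\sum|a_i|+L\norm\mu\le(1+\eps)E .
\]
Clearly $\Delta(a)\le\norm\mu$.
\end{proof}

\subsection{Analysis of the local coordinates and of the blending}

In this subsection we normalize $\rch(\MM)\ge1$, fix $K\ge1$ and an integer $l\ge2$, and assume $\sigma\le Kh^2$. The constants $C$, and those implied by $\OO$, depend only on $d,l,K$. We take $h$ small in terms of the same quantities.

\subsubsection{The local coordinates}

\begin{Lemma}\label{lem:coord}
Let the Sampling Assumptions hold, and let $100h\le s\le1/200$. Then for every $j$:
\begin{enumerate}
\item At most $C$ centers lie within $20h$ of $q_j$, and $\norm{P_{H_j}-P_{T_p}}\le Ch$ for all $p\in\MM\cap B(q_j,20h)$.
\item In the cylinder $\{q_j+y+z: y\in H_j,\ z\in H_j^\perp,\ |y|,|z|\le1/100\}$, the manifold is the graph of a $\frac1{10}$-Lipschitz map $f_j:B_{1/100}\to H_j^\perp$, and $\norm{Df_j(y)}\le C(h+|y|)$.
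\item The local data satisfy $|z_i-f_j(y_i)|\le(1+\min(1,Cs))\sigma$. The sites lying in any closed ball contained in $B_s$ are $(h+\sigma)$-dense in that ball.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $p$ be the clean point corresponding to $q_j$, and let $T=T_p$. By (R1), the vectors $q_i-q_j$ of length at most $20h$ are within $Ch^2$ of $T$. Their projections onto $T$ are thus $h/2$-separated, which bounds their number. Comparing $H_j$ with $T$ in Step 1, we see that those of length at most $10h$ are also within $Ch^2$ of $H_j$.

Let $\alpha=\norm{P_{H_j}-P_T}$, and choose a unit vector $e\in T$ with $|P_{H_j^\perp}e|=\alpha$. By Lemma \ref{lem:graph} and (R1), some point of $\MM$ is within $Ch^2$ of $p+6he$. Every point of $\MM$ is within $2h+\sigma$ of a center, so some $v=q_i-q_j$ has $|v-6he|\le3h$. Hence
\[
6h\alpha\le|P_{H_j^\perp}v|+|P_{H_j^\perp}(v-6he)|\le Ch^2+3h\alpha ,
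\]
and $\alpha\le Ch$. Claims 1 and 2 follow from (R2) and Lemma \ref{lem:graph}.

The clean point behind each local datum lies in the cylinder, and hence on the graph. The slope bounds then give the estimate for $z_i-f_j(y_i)$. If $|y|\le s-h-\sigma$, some $r_i$ is within $h+\sigma$ of $q_j+y+f_j(y)$. Since $|f_j(y)|\le2\sigma+s/10$, this sample belongs to the local data. This proves the density.
\end{proof}

\subsubsection{The blending}

We now show that Step 3 produces a manifold without losing the constant in the error.

\begin{prop}\label{prop:blend}
Let the Sampling Assumptions hold with $\MM\in C^l$, and let $0<\eta\le Kh^2$. Suppose that each $g_j$ is $C^\infty$ and that, on $B_{10h}$,
\begin{equation}\label{eq:hyp}
\begin{gathered}
|g_j-f_j|\le\eta,\qquad \norm{D^i(g_j-f_j)}\le K\eta h^{-i}\quad(1\le i\le l),\\
\norm{D^if_j}\le K\quad(2\le i\le l),\qquad \norm{D^{l+1}g_j}\le Kh^{1-l}.
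\end{gathered}
\end{equation}
Then:
\begin{enumerate}
\item $\MT$ is a closed $d$-dimensional $C^\infty$ submanifold, diffeomorphic and ambient isotopic to $\MM$, and $d_H(\MT,\MM)\le(1+Ch)\eta$.
\item In $B(q_j,5h)$ it coincides with the graph of a $C^\infty$ map $\tilde f_j:B_{5h}\to H_j^\perp$, and $\norm{D^i(\tilde f_j-f_j)}\le C\eta h^{-i}$ for $0\le i\le l$.
\item $1/\rch(\MT)\le1+C(h+\eta/h^2)$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Estimates for $F$.} The set $U$ contains the closed $h/2$-neighborhood of $\MM$. Fix $x\in U$, and put $p=\pi(x)$ and $N=P_{T_p^\perp}$. Then $|x-p|<4h$. Only the centers within $4h$ of $x$ contribute to $F$ and its derivatives at $x$. There are at most $C$ of them, and $\norm{D^i\psi_j}\le Ch^{-i}$ for $i\le l+1$.

The matrix $S=\sum\psi_jP_{H_j}$ equals $P_{T_p}+\sum\psi_j(P_{H_j}-P_{T_p})$. By Lemma \ref{lem:coord}, $S(x)=P_{T_p}+\OO(h)$ and $\norm{D^iS(x)}\le Ch^{1-i}$ for $1\le i\le l+1$. Write $Q$ as the integral of the resolvent of $S$ over the circle of radius $1/2$ about $0$. This shows that $Q$ is $C^\infty$, has rank $n-d$, and satisfies
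\[
Q(x)=N+\OO(h),\qquad\norm{D^iQ(x)}\le Ch^{1-i}\quad(1\le i\le l+1).
\]
In particular, $N$ is injective on the range of $Q(x')$ for $x'$ near $x$. There, $F=0$ is equivalent to $NF=0$. Likewise, $F=0$ is equivalent to $P_{H_j^\perp}F=0$ on $U\cap B(q_j,10h)$.

For a contributing center, the segment $[p,x]$ lies in $B(q_j,8h)$. On it $\norm{Dg_j}\le Ch$, so $Dw_j=N+\OO(h)$. Also $w_j(p)$ is a value of $f_j-g_j$. Thus
\begin{equation}\label{eq:w}
w_j(x)=w_j(p)+(x-p)+\OO(h|x-p|),\qquad|w_j(p)|\le\eta .
\end{equation}
It follows that $w_j(x)=x-p+\OO(h^2)$. Since $\sum D\psi_j=0$, we get $\sum w_j(x)D\psi_j(x)=\OO(h)$. Moreover, \eqref{eq:hyp} gives $\norm{D^iw_j(x)}\le Ch^{1-i}$ for $0\le i\le l+1$. By the product rule,
\begin{equation}\label{eq:F}
DF(x)=N+\OO(h),\qquad\norm{D^iF(x)}\le Ch^{1-i}\quad(0\le i\le l+1).
\end{equation}

\emph{Claim 1.} By \eqref{eq:w}, $|F(x)-(x-p)|\le\eta+Ch|x-p|$. Every zero of $F$ therefore satisfies
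\begin{equation}\label{eq:dist}
|x-\pi(x)|\le(1+Ch)\eta<h/2 .
\end{equation}
In particular $\MT$ is compact. Near each of its points it is the zero set of the $C^\infty$ map $NF$, which is a submersion into $T_p^\perp$ by \eqref{eq:F}. So $\MT$ is a $d$-dimensional $C^\infty$ submanifold, and its tangent space at $x$ is within $\OO(h)$ of $T_{\pi(x)}$.

Now fix $p\in\MM$. On $\{\nu\in T_p^\perp:|\nu|\le h/2\}$ the map $\nu\mapsto\nu-NF(p+\nu)$ is $Ch$-Lipschitz and moves $0$ by at most $\eta$. It has exactly one fixed point $\nu(p)$. Hence $\pi:\MT\to\MM$ is a bijection, and \eqref{eq:dist} bounds the Hausdorff distance. Since $\MT$ is transverse to the fibers of $\pi$, this bijection is a $C^1$ diffeomorphism. For $0\le t\le1$ the map
\[
x\mapsto x+t\,(1-2\dist(x,\MM))\,\nu(\pi(x))
\]
is a homeomorphism of each normal disc of radius $1/2$ and fixes its boundary. Extended by the identity, it is the required ambient isotopy.

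\emph{Claim 2.} For $y\in H_j$ and $\zeta\in H_j^\perp$ with $|y|\le5$ and $|\zeta|\le1/2$, put
\[
\Phi(y,\zeta)=h^{-1}P_{H_j^\perp}F\big(q_j+hy+f_j(hy)+h\zeta\big).
\]
By \eqref{eq:F}, $\partial_\zeta\Phi=I+\OO(h)$, and the derivatives of $\Phi$ and of $\partial_\zeta\Phi$ up to order $l$ are bounded by $C$. For $x\in\MM$ we have
\[
F(x)=Q(x)\sum_{j'}\psi_{j'}(x)\,(f_{j'}-g_{j'})\big(P_{H_{j'}}(x-q_{j'})\big).
\]
Hence \eqref{eq:hyp} gives $\norm{\partial_y^i\Phi(y,0)}\le C\eta/h$ for $0\le i\le l$. The contraction argument above yields a unique solution $\zeta(y)$ of $\Phi=0$. It is $C^l$ and satisfies $|\zeta(y)|\le C\eta/h$. Consequently $\norm{(\partial_y^i\Phi)(y,\zeta(y))}\le C\eta/h$ as well.

Differentiate $\Phi(y,\zeta(y))=0$ exactly $i$ times. This expresses $\partial_\zeta\Phi\,D^i\zeta$ through $\partial_y^i\Phi$ and through terms that each contain a factor $D^a\zeta$ with $1\le a<i$. By induction, $\norm{D^i\zeta}\le C\eta/h$ for $i\le l$. Put $\tilde f_j(y)=f_j(y)+h\zeta(y/h)$. By \eqref{eq:dist} and uniqueness, its graph contains $\MT\cap B(q_j,5h)$. It is $C^\infty$ by the implicit function theorem applied to $P_{H_j^\perp}F$.

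\emph{Claim 3.} We verify (R1) for $x,x'\in\MT$ at distance $t$. If $t\le h$, both points lie in one ball $B(q_j,5h)$. Lemma \ref{lem:frame} and $L_2(\MM)\le1$ give $\norm{D^2f_j}\le1+Ch$ on $B_{5h}$. So Claim 2 and Taylor's formula give
\[
\dist(x'-x,T_x\MT)\le\tfrac12(1+Ch+C\eta/h^2)\,t^2 .
\]
Suppose $t>h$. By Claim 2 and (R2), $T_x\MT$ is within $C\eta/h$ of $T_{\pi(x)}$. Applying (R1) to $\pi(x)$ and $\pi(x')$, we obtain
\[
\dist(x'-x,T_x\MT)\le\tfrac12(t+4\eta)^2+4\eta+C\eta t/h\le\tfrac12(1+C\eta/h^2)\,t^2.\qedhere
\]
\end{proof}

\subsection{Smoothness and approximation error}

It remains to verify \eqref{eq:hyp}. Both versions rely on the following observation about Step 2. Suppose that $u\in\Pi_m$ satisfies $|u-f_j|\le e$ on $B_{100mh}$. By Lemma \ref{lem:coord} its residuals there are at most $2\sigma+e$, and so are those of the minimizer $u_j$. As $h+\sigma\le2h$, Lemma \ref{lem:poly} gives
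\begin{equation}\label{eq:fit}
\norm{D^i(u_j-u)}\le C_ih^{-i}(4\sigma+2e)\quad\text{on }B_{11h},\qquad C_0=3 .
\end{equation}

\begin{Theorem}[Smooth approximation with the best constant]\label{thm:main}
Fix $d,m\ge1$, $\tau,A,L>0$ and $\eps\in(0,1)$. There are $h_0,C>0$, depending only on these numbers and not on $n$, with the following property. Let $\MM\in\CC^{m+1}(\tau,A,L)$, let the Sampling Assumptions hold with $h+\sigma\le h_0$, and let $E=E(h,\sigma,L)$. Then the output of the fixed degree procedure satisfies:
\begin{enumerate}
\item $\MT$ is a closed $d$-dimensional $C^\infty$ submanifold, diffeomorphic and ambient isotopic to $\MM$.
\item $d_H(\MT,\MM)\le(1+8\eps)E$. In particular, for clean samples,
\[
d_H(\MT,\MM)\le(1+8\eps)\,\gamma_{m+1}Lh^{m+1}.
\]
\item The local graphs of $\MT$ and $\MM$ obey $\norm{D^i(\tilde f_j-f_j)}\le CE^{1-i/(m+1)}$ for $0\le i\le m+1$.
\item $\rch(\MT)\ge1/C$. If $m\ge2$, then $\rch(\MT)\ge\tau-CE^{1/(m+1)}$.
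\item $P$ is well defined and $C^\infty$ on $\{r:\dist(r,\MM)<\rch(\MT)-9E\}$, maps this set onto $\MT$, and satisfies $P\circ P=P$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Rescale so that $\tau=1$. From now on $h,\sigma,E$ denote the values after the adjustment \eqref{eq:balance}, which has cost a factor of at most $1+\eps$ in $E$. Now $\sigma$ and $E$ are both comparable to $h^k$. The new $h$ is small with $h_0$, and $\sigma\le Ch^2$, so Lemma \ref{lem:coord} applies. Together with Lemma \ref{lem:frame} it gives, on $B_s$,
\[
\norm{D^kf_j}\le L+Ch\le2L,\qquad\norm{D^if_j}\le C\quad(2\le i<k).
\]
Apply \eqref{eq:fit} to the Taylor polynomial of $f_j$ at $0$. Since $E\ge\max(\sigma,\gamma_kLh^k)$, we obtain
\begin{equation}\label{eq:rough}
\norm{D^i(u_j-f_j)}\le C'Eh^{-i}\quad\text{on }B_{11h},\qquad0\le i\le k,
\end{equation}
where $C'\ge1$ depends only on $m$. We take $\delta=\eps/C'$.

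The coefficients $a_i$ are scalars, so we may estimate $v_\xi-f_j(\xi)$ by pairing it with a unit vector. By Lemma \ref{lem:coord} and Corollary \ref{cor:dual},
\[
|v_\xi-f_j(\xi)|\le(1+Ch)\sigma\sum|a_i|+(L+Ch)\Delta(a)\le(1+Ch)(1+\eps)E(h+\sigma,\sigma,L).
\]
Monotonicity and homogeneity give $E(h+\sigma,\sigma,L)\le(1+\sigma/h)^kE\le(1+Ch)E$. Hence $|v_\xi-f_j(\xi)|\le(1+2\eps)E$ for small $h$.

On $B_{10h}$ we have
\[
(g_j-f_j)(y)=\sum_\xi\phi_\xi(y)\Big[v_\xi-f_j(\xi)+(u_j-f_j)(y)-(u_j-f_j)(\xi)\Big].
\]
This is a convex combination over points $\xi$ with $|y-\xi|\le\delta h$. By \eqref{eq:rough},
\[
|g_j-f_j|\le\eta:=(1+3\eps)E .
\]
Furthermore $|v_\xi-u_j(\xi)|\le CE$, so $\norm{D^i(g_j-u_j)}\le CEh^{-i}$ for $i\le k+1$. Combined with \eqref{eq:rough} and $D^{k+1}u_j=0$, this proves \eqref{eq:hyp} with $l=k$ and a suitable $K$.

Proposition \ref{prop:blend} now yields Claims 1--4, because $h$ is comparable to $E^{1/k}$ and $(1+\eps)(1+3\eps)(1+Ch)\le1+8\eps$ for small $h$. Claim 5 is (R3) applied to $\MT$.
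\end{proof}

\begin{remark}
For clean samples the adjusted $\sigma$ is proportional to $L$, so the minimizers of \eqref{eq:opt} do not depend on $L$. The procedure then needs only $d,m,h,\eps$, and the bound holds with any positive $L\ge L_{m+1}(\MM)$.
\end{remark}

The constants in \eqref{eq:fit} and in Proposition \ref{prop:blend} do not involve the degree. This allows us to take $m$ proportional to $1/h$.

\begin{Theorem}[Exponential accuracy]\label{thm:analytic}
Let $c=1/40000$. For every $d$ there are $h_0,C>0$, depending only on $d$, with the following property. Let $\MM$ be $\rho$-analytic, and let the Sampling Assumptions hold with $h+\sigma\le h_0\rho$. Then the growing degree procedure gives a closed $C^\infty$ submanifold $\MT$, diffeomorphic and ambient isotopic to $\MM$, with $\rch(\MT)\ge\rho/C$ and
\[
d_H(\MT,\MM)\le14\sigma+\rho\,e^{-c\rho/h}.
\]
The map $P$ is a $C^\infty$ projection onto $\MT$ on the $\rho/(2C)$-neighborhood of $\MM$.
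\end{Theorem}

\begin{proof}
Rescale so that $\rho=1$, and let $h$ denote the adjusted value. Then $\sigma\le h^2$ and $s\le1/200$. By Lemmas \ref{lem:coord} and \ref{lem:holo}, $f_j$ is holomorphic and bounded by $1$ on the complex ball of radius $1/32$. Its homogeneous part of degree $i$ is thus bounded by $(32|y|)^i$. So its Taylor polynomial $u\in\Pi_m$ satisfies $|u-f_j|\le2^{-m}$ on the complex ball of radius $1/100$.

Put $\eta=12\sigma+7\cdot2^{-m}$, which is at most $13h^2$ for small $h$. By \eqref{eq:fit} and Cauchy's estimates we have, on $B_{10h}$,
\[
|u_j-f_j|\le\eta,\qquad\norm{D^i(u_j-f_j)}\le C\eta h^{-i},\qquad\norm{D^if_j}\le C\qquad(1\le i\le3),
\]
with absolute constants. Hence Proposition \ref{prop:blend} applies with $l=2$. It gives the topology, the bound on the reach and, for small $h$,
\[
d_H(\MT,\MM)\le13\sigma+8\cdot2^{-m}\le13\sigma+e^{-c/h}.
\]
Either $h$ is the original value, or $h=\sqrt\sigma$ and then $e^{-c/h}\le\sigma$. In both cases the stated bound follows. The assertion about $P$ is (R3).
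\end{proof}

\section{Extremal examples}\label{sec:ex}

In each example we construct two manifolds $\MM_\pm$ that can produce the same observed set $R$. Any reconstruction from $R$ is then at Hausdorff distance at least $d_H(\MM_+,\MM_-)/2$ from one of them.

\subsection*{Euler waves on a flat face}

\begin{Theorem}[The constant is optimal]\label{thm:lower}
Fix $d,m\ge1$, $\tau,A,L>0$ and $\eps\in(0,1)$. If $m=1$, assume $L\le1/\tau$. For all $n>d$ and all sufficiently small $h+\sigma$, there are $\MM_\pm\in\CC^{m+1}(\tau,A,L)$ and a set $R$ satisfying the Sampling Assumptions for both, such that
\[
d_H(\MM_+,\MM_-)\ge2(1-\eps)E(h,\sigma,L).
\]
\end{Theorem}

The restriction for $m=1$ loses nothing, since $L_2(\MM)\le1/\tau$ throughout the class.

\begin{proof}
Let $\MM_0\subset\RR^{d+1}$ be a closed $C^\infty$ hypersurface containing a flat disc. After a dilation we may assume that it contains $B_3\subset\RR^d\times\{0\}$, that $\rch(\MM_0)\ge2\tau$, and that $L_i(\MM_0)\le\min(A,L)$ for $2\le i\le k$.

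Put $h'=(1-\eps)h$, $L'=(1-\eps)L$ and $E'=E(h',\sigma,L')\ge(1-\eps)^{k+1}E$. Define $w\ge h'$ by $\gamma_kL'w^k=E'$. Then $w\to0$ as $h+\sigma\to0$, and Definition \ref{def:E} says that
\[
L'w^ke_k(h'/w)=\sigma .
\]
Start the recursion \eqref{eq:euler} from a smooth even function $\tilde e_0$ with $\tilde e_0(t+2)=-\tilde e_0(t)$ and $0\le\tilde e_0\le1$ on $[0,1]$. The recursion preserves order on $[0,1]$, so $|\tilde e_k|\le|e_k|$ everywhere, while $|\tilde e_k^{(k)}|\le1$. Taking $\tilde e_0$ close to $1$ in $L^1(0,1)$, we also get $\tilde e_k(0)\ge(1-\eps)\gamma_k$. Fix a smooth $\chi$ supported in $B_1$, with $0\le\chi\le1$ and $\chi(0)=1$, and set
\[
f(y)=\chi(y)\,L'w^k\,\tilde e_k(y^{(1)}/w),
\]
where $y^{(1)}$ is the first coordinate. Let $\Psi_\pm$ move each $y\in B_3$ to $(y,\pm f(y))$ and fix the rest of $\MM_0$. Put $\MM_\pm=\Psi_\pm(\MM_0)$.

We have $\norm{D^if}=\OO(w^{k-i})$ for $i<k$, and $\norm{D^kf}\le L'+\OO(w)$. So $\Psi_\pm$ tend to the identity in $C^1$, and Lemma \ref{lem:frame} gives the required bounds on $L_i(\MM_\pm)$. We check (R1) for a pair of points. If both lie on the graph over $B_3$, it follows from $\norm{D^2f}\le1/\tau$. If neither lies on the graph over $B_1$, it is inherited from $\MM_0$. All other pairs are a fixed distance apart, and for them it follows from the $C^1$ convergence and $\rch(\MM_0)\ge2\tau$. Thus $\MM_\pm\in\CC^k(\tau,A,L)$.

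Let $Z$ be the set of points of $\MM_0$ that are moved by at most $\sigma$. It contains all points outside $B_1$, and all $y\in B_3$ with $\dist(y^{(1)},2w\mathbb Z)\ge h'$. So every point of $\MM_0$ is within $h'$ of $Z$. Let $R\subset Z$ be a finite $\eps h/2$-net of $Z$. Since $\Psi_\pm$ are $(1+o(1))$-Lipschitz, the clean samples $\Psi_\pm(R)$ have fill distance at most $h$ in $\MM_\pm$. Hence $R$ satisfies the Sampling Assumptions for both manifolds.

Finally, the point $(0,f(0))\in\MM_+$ is at distance $(2-o(1))f(0)$ from $\MM_-$, and $f(0)\ge(1-\eps)^{k+2}E$. Starting from a smaller $\eps$ proves the claim.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:lower}, consider the smallest Hausdorff error that any method can guarantee over all $\MM\in\CC^{m+1}(\tau,A,L)$ and all samples obeying the Sampling Assumptions. It equals $(1+o(1))E(h,\sigma,L)$ as $h+\sigma\to0$, uniformly in $n>d$.
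\end{corollary}

\subsection*{Rippled spheres}

\begin{Theorem}[The exponential rate is optimal]\label{thm:loweranalytic}
There is an absolute constant $C$ with the following property. For all $n>d\ge1$ and $h\le\rho/C$, there are two $\rho$-analytic $d$-dimensional manifolds with a common clean sample of fill distance at most $h$, and with $d_H(\MM_+,\MM_-)\ge2\rho e^{-C\rho/h}$.
\end{Theorem}

\begin{proof}
For an integer $N$, let $\Sigma_\pm$ be the zero sets in $B_2\subset\RR^{d+1}$ of the real polynomials
\[
G_\pm(x)=x\cdot x-1\mp12^{-N}\operatorname{Re}(x_1+ix_2)^N .
\]
The last term, extended as a polynomial, is bounded by $12^{-N}(4\sqrt2)^N\le2^{-N}$ on the complex ball of radius $4$. Its first two derivatives are therefore $\OO(2^{-N})$ on the complex ball of radius $3$. For $N$ larger than an absolute constant, $\Sigma_\pm$ are thus radial graphs within $\OO(2^{-N})$ of the unit sphere. Also $|\nabla G_\pm|\ge3/2$ on $\Sigma_\pm$, and $\norm{D^2G_\pm}\le3$ on the complex ball of radius $3$. Taylor's formula and (R1) give $\rch(\Sigma_\pm)\ge1/2$. With these bounds, the holomorphic implicit function theorem shows that $\Sigma_\pm$ are $\rho_0$-analytic for an absolute $\rho_0$.

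Both hypersurfaces contain the points of the unit sphere at which $\operatorname{Re}(x_1+ix_2)^N=0$. A rotation by at most $\pi/(2N)$ in the $(x_1,x_2)$-plane takes any point of the sphere to such a point. So a finite set of them has fill distance at most $2/N$ in both hypersurfaces. At the point of $\Sigma_+$ on the positive $x_1$-axis we have $x_1\ge1$, and hence $G_-\ge2\cdot12^{-N}$. Since $|\nabla G_-|\le5$ on $B_2$, it follows that $d_H(\Sigma_+,\Sigma_-)\ge\frac25\,12^{-N}$. Now dilate by $\rho/\rho_0$ and take $N=\lceil2\rho/(\rho_0h)\rceil$.
\end{proof}

Two concentric spheres whose radii differ by $2\sigma$ show that a term proportional to $\sigma$ is also necessary in Theorem \ref{thm:analytic}. We have not determined the best constant in the exponent.

\appendix
\section{Graphs over nearly tangent planes}

\begin{Lemma}\label{lem:graph}
Let $\rch(\MM)\ge1$, $p\in\MM$, $|q-p|\le1/200$ and $\norm{P_H-P_{T_p}}\le1/100$. In the cylinder $\{q+y+z:y\in H,\ z\in H^\perp,\ |y|,|z|\le1/100\}$, the manifold is the graph of a $\frac1{10}$-Lipschitz map $f:B_{1/100}\to H^\perp$, which is as smooth as $\MM$.
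\end{Lemma}

\begin{proof}
The cylinder lies in $B(p,1/50)$. For $x,x'\in\MM$ inside it, (R1) and (R2) give $\norm{P_{T_x}-P_H}\le3/100$ and $|P_{H^\perp}(x'-x)|\le|x'-x|/20$. So the projection to $H$ is an injective local diffeomorphism there, and this part of $\MM$ is a $\frac1{10}$-Lipschitz graph over a compact set. The graph contains $p$, so its height is at most $\frac1{200}+\frac1{10}\cdot\frac3{200}<\frac1{100}$. Its domain is therefore also relatively open in $B_{1/100}$, and must be the whole ball.
\end{proof}

\begin{Lemma}\label{lem:frame}
Suppose that a germ of a $C^k$ submanifold at the origin is the graph of $f$ over $H$ and of $\hat f$ over $\hat H$. Suppose that $\norm{Df(0)},\norm{D\hat f(0)}\le\alpha\le1$, and that $\norm{D^if(0)}\le A$ for $2\le i\le k$. Then
\[
\norm{D^i\hat f(0)}\le\norm{D^if(0)}+C(k,A)\,\alpha\qquad(2\le i\le k).
\]
\end{Lemma}

\begin{proof}
Put $Y(y)=P_{\hat H}(y+f(y))$, so that $\hat f(Y(y))=P_{\hat H^\perp}(y+f(y))$. Both planes are within $\alpha$ of the tangent space, so $\norm{P_{\hat H}P_{H^\perp}}\le2\alpha$. At the origin, $DY$ and its inverse have norm at most $\sqrt{1+\alpha^2}$, and $\norm{D^iY}\le2\alpha A$ for $2\le i\le k$. Differentiate the identity $i\ge2$ times. The difference between $D^i\hat f[DY,\ldots,DY]$ and $P_{\hat H^\perp}D^if$ is a sum of terms, each involving some $D^a\hat f$ with $a<i$ and at least one derivative of $Y$ of order two or more. By induction on $i$ these terms are $\OO(\alpha)$, which proves the claim.
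\end{proof}

\begin{Lemma}\label{lem:holo}
If $\MM$ in Lemma \ref{lem:graph} is $1$-analytic, then $f$ extends holomorphically to the complex ball of radius $1/32$, and $|f|\le1$ there.
\end{Lemma}

\begin{proof}
Cauchy's estimate and Schwarz's lemma give $\norm{D\varphi_p(v)}\le4|v|$ for complex $v$ with $|v|<1/2$. The inverse $J$ of $P_H|_{T_p}$ has norm at most $1.01$. For complex $y$ with $|y|<1/32$, the map
\[
v\mapsto J\big(y-P_H(p-q)-P_H\varphi_p(v)\big)
\]
is therefore a contraction of the complex ball $|v|\le1/16$ into itself. Its fixed point $v(y)$ is holomorphic in $y$. The function $P_{H^\perp}\big(p-q+v(y)+\varphi_p(v(y))\big)$ is bounded by $1$, and agrees with $f$ for real $y$ near $P_H(p-q)$. Since $f$ is real analytic, the two agree on $B_{1/100}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AL} E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47, 2019.
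\bibitem{AS} Y. Aizenbud and B. Sober. Non-parametric estimation of manifolds from noisy data. arXiv:2105.04754.
\bibitem{BG} J.-D. Boissonnat and A. Ghosh. Manifold reconstruction using tangential Delaunay complexes. \emph{Discrete Comput. Geom.} 51, 2014.
\bibitem{BLW} J.-D. Boissonnat, A. Lieutier and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3, 2019.
\bibitem{CC} S.-W. Cheng and M.-K. Chiu. Implicit manifold reconstruction. arXiv:1904.03764.
\bibitem{El} N. D. Elkies. On the sums $\sum_{k=-\infty}^\infty(4k+1)^{-n}$. \emph{Amer. Math. Monthly} 110, 2003.
\bibitem{F} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 1959.
\bibitem{FIKLN} C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan. Reconstruction and interpolation of manifolds I: The geometric Whitney problem. arXiv:1508.00674.
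\bibitem{FILN} C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold of large reach to noisy data. arXiv:1910.05084.
\bibitem{FMN} C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.} 29, 2016.
\bibitem{K} A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. \emph{Uchen. Zap. Moskov. Gos. Univ. Mat.} 30, 1939.
\bibitem{Ko} N. Korneichuk. \emph{Exact Constants in Approximation Theory}. Cambridge University Press, 1991.
\bibitem{LS} G. Leobacher and A. Steinicke. Existence, uniqueness and regularity of the projection onto differentiable manifolds. \emph{Ann. Global Anal. Geom.} 60, 2021.
\bibitem{L98} D. Levin. The approximation power of moving least-squares. \emph{Math. Comp.} 67, 1998.
\bibitem{L04} D. Levin. Mesh-independent surface interpolation. In \emph{Geometric Modeling for Scientific Visualization}, Springer, 2004.
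\bibitem{Lo} G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}, Academic Press, 1977.
\bibitem{MN} W. R. Madych and S. A. Nelson. Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation. \emph{J. Approx. Theory} 70, 1992.
\bibitem{MR} C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977.
\bibitem{MRW} C. A. Micchelli, T. J. Rivlin and S. Winograd. The optimal recovery of smooth functions. \emph{Numer. Math.} 26, 1976.
\bibitem{OU} A. Olevskii and A. Ulanovskii. On multi-dimensional sampling and interpolation. \emph{Anal. Math. Phys.} 2, 2012.
\bibitem{RZ} C. Rieger and B. Zwicknagl. Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning. \emph{Adv. Comput. Math.} 32, 2010.
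\bibitem{SL} B. Sober and D. Levin. Manifold approximation by moving least-squares projection (MMLS). \emph{Constr. Approx.} 52, 2020. arXiv:1606.07104.
\bibitem{SRD} B. Sober, R. Ravier and I. Daubechies. Approximating the Riemannian metric from point clouds via manifold moving least squares. arXiv:2007.09885.
\bibitem{TAS} S. Tapiro-Moshe, Y. Aizenbud and B. Sober. Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782.
\bibitem{T} V. M. Tikhomirov. Best methods of approximation and interpolation of differentiable functions in the space $C[-1,1]$. \emph{Mat. Sb.} 80, 1969.
\bibitem{W} H. Wendland. Local polynomial reproduction and moving least squares approximation. \emph{IMA J. Numer. Anal.} 21, 2001.
\end{thebibliography}

\end{document}
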